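\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{cite,booktabs,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{algorithm}{section}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{o}}}
\newcommand{\sd}[1]{\|#1\|_{\mathrm{s}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Uniform convergence of a scaling iteration for the nonsymmetric
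algebraic Riccati equation from transport theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard vector iterations for the transport Riccati equation become
arbitrarily slow as its two parameters approach the critical point, and the
contractivity required by the local theory of Anderson acceleration is lost
there. This work asks whether some fixed-point formulation of the same cost is
contractive uniformly in the parameters and in the dimension. The answer is yes.
Once two roots of a scalar equation are known, both positive solutions are
obtained from a single Sinkhorn scaling of a Cauchy matrix. For all parameters
and all composite Gauss--Legendre discretizations with at least two nodes per
panel, we prove that the scaling iteration contracts Hilbert's projective metric
by the factor $1/9$ on the entire positive cone. After $k$ sweeps, every entry of
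the minimal solution has logarithmic relative error at most $q^{k-4}$, where
$q=(2-\sqrt3)^4<1/193$, and the constant $q$ is best possible. Thus eleven sweeps
reach double precision, including at and near the critical point. As an
application, Anderson acceleration of depth one, applied to the new map in this
metric, converges to the minimal solution from every starting point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We are concerned with fixed-point iterations for the nonsymmetric algebraic
Riccati equation (NARE)
\begin{equation}
  \label{eq:NARE}
  XCX-XD-AX+B=0
\end{equation}
of neutron transport theory \cite{JuangL1998}, whose coefficients are
\[
  A=\Delta-\vv e\vv p^{\top},\quad B=\vv e\vv e^{\top},\quad
  C=\vv p\vv p^{\top},\quad D=\hat\Delta-\vv p\vv e^{\top}.
\]
Here $\vv e\in\RS^n$ is the vector of ones, $\Delta=\diag(\delta_i)$,
$\hat\Delta=\diag(\hd_i)$, and
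\[
  \delta_i=\frac{\delta_*}{\omega_i},\quad
  \hd_i=\frac{\hd_*}{\omega_i},\quad
  p_i=\frac{c_i}{2\omega_i},\qquad
  \delta_*=\frac1{c(1+a)},\quad \hd_*=\frac1{c(1-a)},
\]
with parameters $a\in[0,1)$ and $c\in(0,1]$. The numbers
$1>\omega_1>\dots>\omega_n>0$ and $c_i>0$ are the nodes and weights of a
(composite) Gauss--Legendre rule on $[0,1]$. One wants the minimal nonnegative
solution $X^*$.

Equation \eqref{eq:NARE} can be written as
$\Delta X+X\hat\Delta=(X\vv p+\vv e)(X^{\top}\vv p+\vv e)^{\top}$. Hence, as
observed by Lu \cite{Lu2005}, its nonnegative solutions are the Hadamard products
$X=T\circ(\vv u\vv v^{\top})$, where $T=\big(1/(\delta_i+\hd_j)\big)$ and
$\vv u,\vv v$ are positive vectors with
\begin{equation}
  \label{eq:Lu}
  u_i\Big(1-\sum_{j}\frac{p_jv_j}{\delta_i+\hd_j}\Big)=1,\qquad
  v_j\Big(1-\sum_{i}\frac{p_iu_i}{\delta_i+\hd_j}\Big)=1 .
\end{equation}
This system has given rise to many iterations that use only matrix--vector
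products. They include the simple fixed-point iteration (FP) of \cite{Lu2005},
the nonlinear block Jacobi and Gauss--Seidel (NBGS) methods of Bai, Gao and Lu
\cite{BaiGL2008}, and predictor--corrector schemes \cite{HuangM2014}. Their rates
were compared by Guo and Lin \cite{GuoL2010} and by Dong, Jin and Yu
\cite{DongJY2017}. At the critical point $(a,c)=(0,1)$ the Jacobian of
\eqref{eq:Lu} is singular at the solution, and these methods become arbitrarily
slow nearby.

One response is extrapolation. El-Moallem and Sadok \cite{ElMoallemS2013} used
reduced rank extrapolation, and Ling, Xiong and Liang \cite{LingXL2025} recently
used Anderson acceleration \cite{Anderson1965}. For $n=1024$ and
$(a,c)=(10^{-9},1-10^{-9})$, the latter authors report between $49$ and $106$
Anderson iterations, depending on the depth, against $76421$ for NBGS. Their
convergence theorem requires a contractive map, and they point out that this
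hypothesis cannot be verified in the nearly singular cases.

Another response is to use the eigenvalues of the $2n\times2n$ matrix associated
with \eqref{eq:NARE}. A zero eigenvalue can be shifted away. Bini, Iannazzo and
Poloni \cite{BiniIP2008} combined such a shift with a structured Newton method,
and Lin and Chiang \cite{LinC2013} combined it with the simple iteration.
Iannazzo and Poloni \cite{IannazzoP2013} extended shifting to nearly critical
problems for matrix iterations. Mehrmann and Xu \cite{MehrmannX2008} gave an
explicit solution, computable in $\mathcal O(n^2)$ operations, in terms of the
full set of roots of the secular function
\begin{equation}
  \label{eq:chi}
  \chi(z)=1-\sum_{i}\frac{p_i}{\delta_i-z}-\sum_{j}\frac{p_j}{\hd_j+z}.
\end{equation}
In the symmetric case $a=0$, the system \eqref{eq:Lu} is the discrete
$H$-equation. An alternative form of that equation, due to Chandrasekhar
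\cite{Chandrasekhar1960}, has long been used in computations, notably with the
renormalization of Bosma and de Rooij \cite{BosmaR1983}. We are not aware of a
vector iteration for \eqref{eq:NARE} with a proved error bound that is uniform in
$a$, $c$ and $n$.

The gap between the theory and the experiments of \cite{LingXL2025} suggests the
following question. \emph{Is there a fixed-point formulation of \eqref{eq:NARE},
no more expensive than NBGS, that is contractive uniformly in $(a,c,n)$, and if
so, what is its worst-case convergence factor?} We answer it with
Algorithm~\ref{alg:S}. It uses only the two central roots of $\chi$, and each
sweep costs one product with $T$ and one with $T^{\top}$.

\begin{algorithm}[ht]
  \caption{Scaling iteration for solving \eqref{eq:NARE}}
  \label{alg:S}
  Compute the two zeros $z_-\le0\le z_+$ of $\chi$ in $(-\hd_1,\delta_1)$ and put
  $\vv v^{(0)}=\vv e$. For $k=1,2,\ldots$, do:
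  \begin{itemize}[leftmargin=4.5em,itemsep=0.2em,topsep=0.3em]
    \item[Step 1.]
    $\displaystyle u_i^{(k)}=\Big[(\delta_i-z_-)\sum_j
      \frac{p_jv_j^{(k-1)}}{(\hd_j+z_-)(\delta_i+\hd_j)}\Big]^{-1}$,
      \quad $i=1,\ldots,n$.
    \item[Step 2.]
    $\displaystyle v_j^{(k)}=\Big[(\hd_j+z_+)\sum_i
      \frac{p_iu_i^{(k)}}{(\delta_i-z_+)(\delta_i+\hd_j)}\Big]^{-1}$,
      \quad $j=1,\ldots,n$.
  \end{itemize}
  The $k$th approximation of $X^*$ is
  $X^{(k)}=T\circ\big(\vv u^{(k)}\vv v^{(k)\top}\big)$.
\end{algorithm}

Our main result is that, for all $a$, $c$ and $n\ge2$,
\begin{equation}
  \label{eq:main}
  \max_{i,j}\bigg|\log\frac{X^{(k)}_{ij}}{X^*_{ij}}\bigg|\le q^{\,k-4},
  \qquad q:=(2-\sqrt3)^4=\frac1{97+56\sqrt3}\approx0.005155,
\end{equation}
and that no smaller base $q$ is possible. We first show that \eqref{eq:NARE} is
equivalent to scaling $T$ to explicit row and column sums, and that
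Algorithm~\ref{alg:S} is Sinkhorn's iteration \cite{Sinkhorn1967} for this
problem. The general contraction estimate of Franklin and Lorenz
\cite{FranklinL1989} does not give a uniform rate, because the cross-ratios of
$T$ are unbounded as $\omega_n\to0$. Using the form of the row and column sums,
we prove that a sweep is nevertheless a global contraction with factor $1/9$. We
then use the displacement structure of $T$ to bound the asymptotic factor by $q$,
and combine the two estimates to obtain \eqref{eq:main}.

Section~\ref{sec:prelim} collects notation and quadrature inequalities.
Section~\ref{sec:conv} contains the reduction to matrix scaling and the
convergence theorems. Section~\ref{sec:appl} applies them to Anderson
acceleration and to the test problems of \cite{LingXL2025}, and
Section~\ref{sec:concl} gives conclusions.

\section{Preliminaries}
\label{sec:prelim}

Inequalities, logarithms, exponentials, square roots and quotients of vectors are
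taken componentwise. For a probability vector $\bm\mu$ we write
$\E_\mu\vv h=\sum_i\mu_ih_i$, and we identify a function $f(\omega)$ with the
vector of its values at the nodes. In particular,
$\E_cf=\sum_ic_if(\omega_i)$. The oscillation
\[
  \osc{\vv h}=\max_ih_i-\min_ih_i
\]
is a norm on the quotient space $\RS^n/\RS\vv e$, and
$\osc{\log\vv v-\log\vv w}$ is Hilbert's projective distance between positive
vectors $\vv v$ and $\vv w$.

We make one standing assumption: \emph{the interval $[0,1]$ is divided into
finitely many panels, and a Gauss--Legendre rule with at least two nodes is used
on each.} The panels may have different lengths and different numbers of nodes.
This covers the $n$-point Gauss--Legendre rule for $n\ge2$ and the composite
four-point rule used in \cite{LingXL2025}. Every such rule is exact for cubic
polynomials.

\begin{lemma}
  \label{lem:Gauss}
  Let $f$ be smooth and integrable on $(0,1)$, with $f^{(2m)}\ge0$ for all
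  $m\ge2$. Then $\E_cf\le\int_0^1f(\omega)\dif\omega$. In particular,
  \begin{equation}
    \label{eq:moments}
    \E_c\,\omega^{1/2}\ge\frac23,\qquad \E_c\,\omega^{-1/2}\le2,\qquad
    \E_c\,\omega^4\le\frac15 .
  \end{equation}
\end{lemma}

\begin{proof}
  On a panel with $m$ nodes, the rule gives the integral of the Hermite
  interpolant of $f$ of degree $2m-1$. By the interpolation error formula, this
  polynomial lies below $f$ in the interior of the panel. For \eqref{eq:moments},
  take $f=-\omega^{1/2}$, $\omega^{-1/2}$ and $\omega^4$.
\end{proof}

\begin{definition}
  A positive vector $\bm\mu$ is \emph{admissible} if $\mu_i/c_i$ is a
  nondecreasing function of $\omega_i$.
\end{definition}

\begin{lemma}
  \label{lem:adm}
  Let $\bm\mu$ be an admissible probability vector.
  \begin{enumerate}[label=\textup{(\roman*)}]
    \item If $\E_cf\ge0$, and there is $b$ with $(\omega_i-b)f(\omega_i)\ge0$
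    for all $i$, then $\E_\mu f\ge0$.
    \item $\E_\mu\,\omega\ge1/2$ and $\E_\mu\,\omega^{-1/2}\le2$.
    \item $(\E_\mu\sqrt\omega)^2\ge\frac89\,\E_\mu\,\omega$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Write $\mu_i=c_i\rho(\omega_i)$ with $\rho$ positive and nondecreasing on
  $\RS$. Then $(\rho(\omega_i)-\rho(b))f(\omega_i)\ge0$ for all $i$, so
  $\E_\mu f\ge\rho(b)\E_cf\ge0$.

  (ii) Apply (i) to $\omega-1/2$ and to $2-\omega^{-1/2}$, using
  \eqref{eq:moments}.

  (iii) The function $f=(1-\sqrt\omega)(2\sqrt\omega-1)=3\sqrt\omega-2\omega-1$
  has $\E_cf\ge0$ by \eqref{eq:moments}. With $x=\E_\mu\sqrt\omega$, part (i)
  gives $\E_\mu\,\omega\le(3x-1)/2$. This is at most $9x^2/8$, since
  $(3x-2)^2\ge0$.
\end{proof}

The next inequality is what yields the sharp constant for all values of the
parameters.

\begin{lemma}
  \label{lem:rational}
  Let $\zeta\in\RS$ satisfy $1+3\zeta\omega_1>0$, and put
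  \[
    f_\zeta(\omega)=\frac{(1-\omega)\big((3+2\zeta)\omega-1\big)}
      {(1+\zeta\omega)(1+3\zeta\omega)}.
  \]
  Then $\E_cf_\zeta\ge0$.
\end{lemma}

\begin{proof}
  Suppose first that $\zeta\le0$. The moments $m_k=\E_c[(1-\omega)\omega^k]$
  satisfy $m_0=1/2$, $m_1=1/6$, $m_2=1/12$ and, by \eqref{eq:moments},
  $m_3\ge1/20$. By the Cauchy--Schwarz inequality $m_{k+1}/m_k$ is
  nondecreasing, so $m_{k+1}\ge\frac35m_k$ for $k\ge2$. Put
  $b_k=(3^{k+1}-1)/2$ for $k\ge-1$. Since $3|\zeta|\omega_1<1$, the expansion
  $[(1+\zeta\omega)(1+3\zeta\omega)]^{-1}=\sum_{k\ge0}b_k|\zeta|^k\omega^k$
  converges at every node, and
  \[
    \E_cf_\zeta=\sum_{k\ge0}|\zeta|^k\big[b_k(3m_{k+1}-m_k)-2b_{k-1}m_k\big].
  \]
  The bracket vanishes for $k=0$ and $k=1$. For $k\ge2$ it is at least
  $(\frac45b_k-2b_{k-1})m_k$, which is positive because $b_k>3b_{k-1}$.

  Now let $\zeta>0$. Clearing denominators verifies the identity
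  \begin{equation}
    \label{eq:pf}
    9\zeta^2f_\zeta(\omega)=\frac{12+20\zeta+6\zeta^2}{1+\zeta\omega}-(9+6\zeta)
      -\frac{(3+5\zeta)(1+3\zeta)}{(1+\zeta\omega)(1+3\zeta\omega)}.
  \end{equation}
  The function $1/(1+\zeta\omega)$ lies above its cubic Hermite interpolant at
  the points $(3\pm\sqrt3)/6$. Our rule is exact for cubics, so its value on this
  function is at least that of the two-point Gauss rule:
  \[
    \E_c\frac1{1+\zeta\omega}\ge\frac{6+3\zeta}{6+6\zeta+\zeta^2}.
  \]
  The function $[(1+\zeta\omega)(1+3\zeta\omega)]^{-1}$ is completely monotone,
  so Lemma~\ref{lem:Gauss} applies to it. Since Simpson's rule overestimates the
  integral of a function with positive fourth derivative,
  \begin{align*}
    \E_c\frac1{(1+\zeta\omega)(1+3\zeta\omega)}
    &\le\frac1{2\zeta}\log\frac{1+3\zeta}{1+\zeta}
      =\frac12\int_1^3\frac{\dif x}{1+\zeta x}\\
    &\le\frac16\Big(\frac1{1+\zeta}+\frac4{1+2\zeta}+\frac1{1+3\zeta}\Big)
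      =\frac{3+12\zeta+10\zeta^2}{3(1+\zeta)(1+2\zeta)(1+3\zeta)}.
  \end{align*}
  Inserting both bounds in \eqref{eq:pf}, we obtain
  \begin{align*}
    9\zeta^2\,\E_cf_\zeta
    &\ge\frac{18+66\zeta+51\zeta^2+12\zeta^3}{6+6\zeta+\zeta^2}
      -\frac{9+51\zeta+90\zeta^2+50\zeta^3}{3+9\zeta+6\zeta^2}\\
    &=\frac{24\zeta^4+22\zeta^5}{(6+6\zeta+\zeta^2)(3+9\zeta+6\zeta^2)}>0.
    \qedhere
  \end{align*}
\end{proof}

We turn to the secular function \eqref{eq:chi}. On $J=(-\hd_1,\delta_1)$ it is
strictly concave and tends to $-\infty$ at both ends. Moreover, $\chi(0)=1-c$ and
$\chi'(0)=-ac^2$. Hence it has exactly two zeros $z_-\le0\le z_+$ in $J$, counted
with multiplicity, and they coincide if and only if $(a,c)=(0,1)$. Define
positive vectors $\vv r$ and $\vv s$ by
\begin{equation}
  \label{eq:rs}
  r_i=\frac{p_i}{(\delta_i-z_+)(\delta_i-z_-)},\qquad
  s_j=\frac{p_j}{(\hd_j+z_+)(\hd_j+z_-)}.
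\end{equation}

\begin{lemma}
  \label{lem:balance}
  We have $\sum_ir_i=\sum_js_j=:Z$ and $\sum_ir_i\delta_i+\sum_js_j\hd_j=1$.
  In particular, $Z\le1/(\delta_*+\hd_*)$.
\end{lemma}

\begin{proof}
  The identity
  \[
    \frac{\chi(z)}{(z_+-z)(z-z_-)}
      =\sum_i\frac{r_i}{\delta_i-z}+\sum_j\frac{s_j}{\hd_j+z}
  \]
  holds because both sides vanish at infinity and have the same simple poles and
  residues. The left side is $-z^{-2}+\mathcal O(z^{-3})$ as $z\to\infty$.
  Comparing the coefficients of $z^{-1}$ and $z^{-2}$ gives the two equalities.
  The last claim follows from $\delta_i\ge\delta_*$ and $\hd_j\ge\hd_*$.
\end{proof}

Sinkhorn's theorem \cite{Sinkhorn1967} states that, for a positive matrix $T$ and
positive vectors $\vv r,\vv s$ with equal sums, the equations
\begin{equation}
  \label{eq:scaling}
  \bm\xi\circ(T\bm\eta)=\vv r,\qquad \bm\eta\circ(T^{\top}\bm\xi)=\vv s
\end{equation}
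have a positive solution, which is unique up to
$(\bm\xi,\bm\eta)\mapsto(t\bm\xi,\bm\eta/t)$ with $t>0$. By
Lemma~\ref{lem:balance} it applies to our data. We write
$\Pi=(\pi_{ij})=T\circ(\bm\xi\bm\eta^{\top})$ for the resulting matrix, which has
row sums $\vv r$ and column sums $\vv s$.

\section{Convergence results}
\label{sec:conv}

\subsection{Reduction to matrix scaling}

The following theorem shows that the matrix $\Pi$ determines all nonnegative
solutions of the NARE.

\begin{theorem}
  \label{th:scaling}
  The nonnegative solutions of \eqref{eq:NARE} are exactly
  \[
    X^*_{ij}=\frac{(\delta_i-z_+)(\hd_j+z_-)}{p_ip_j}\,\pi_{ij}
    \qquad\text{and}\qquad
    X^{+}_{ij}=\frac{(\delta_i-z_-)(\hd_j+z_+)}{p_ip_j}\,\pi_{ij},
  \]
  and $X^*\le X^+$.
\end{theorem}

\begin{proof}
  For positive vectors $\vv u,\vv v$ put
  \[
    \phi(z)=1-\sum_i\frac{p_iu_i}{\delta_i-z},\qquad
    \psi(z)=1-\sum_j\frac{p_jv_j}{\hd_j+z},
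  \]
  so that \eqref{eq:Lu} reads $u_i\psi(\delta_i)=v_j\phi(-\hd_j)=1$. Let
  $(z',z'')$ be either ordering of $z_+,z_-$, and set
  \begin{equation}
    \label{eq:change}
    \xi_i=\frac{p_iu_i}{\delta_i-z'},\qquad \eta_j=\frac{p_jv_j}{\hd_j+z''}.
  \end{equation}
  If $\vv e^{\top}\bm\xi=\vv e^{\top}\bm\eta=1$, then
  \[
    \psi(\delta_i)=\sum_j\eta_j\Big(1-\frac{\hd_j+z''}{\delta_i+\hd_j}\Big)
      =(\delta_i-z'')(T\bm\eta)_i,\qquad
    \phi(-\hd_j)=(\hd_j+z')(T^{\top}\bm\xi)_j .
  \]
  Under this normalization, therefore, \eqref{eq:Lu} is equivalent to
  \eqref{eq:scaling}.

  Every positive solution of \eqref{eq:scaling} satisfies
  $(\vv e^{\top}\bm\xi)(\vv e^{\top}\bm\eta)
  =\sum_{i,j}\pi_{ij}(\delta_i+\hd_j)=1$
  by Lemma~\ref{lem:balance}, so it can be normalized in this way. The two
  orderings then show that $X^*$ and $X^+$ solve \eqref{eq:NARE}.

  Conversely, let $\vv u,\vv v$ be a positive solution of \eqref{eq:Lu}. The
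  rational functions $\phi\psi$ and $\chi$ have the same simple poles, the same
  residues and the same value at infinity, so $\phi\psi=\chi$. On $J$, the
  function $\phi$ decreases from $\phi(-\hd_1)=1/v_1>0$ to $-\infty$, and $\psi$
  increases from $-\infty$ to $\psi(\delta_1)=1/u_1>0$. Their respective zeros
  $z',z''\in J$ are thus an ordering of $z_+,z_-$. The equations
  $\phi(z')=\psi(z'')=0$ say that the vectors \eqref{eq:change} have sum one.
  Hence \eqref{eq:scaling} holds, and by uniqueness $T\circ(\vv u\vv v^{\top})$
  equals $X^*$ or $X^+$. Finally, $z_-\le z_+$ gives $X^*\le X^+$.
\end{proof}

\begin{remark}
  The number of nonnegative solutions and the role of $\chi$ are known
  \cite{JuangL1998,MehrmannX2008}, and $\phi\psi=\chi$ is the usual Wiener--Hopf
  factorization. What we need from Theorem~\ref{th:scaling} is that the data
  \eqref{eq:rs} are symmetric in $z_+$ and $z_-$. The two solutions that merge at
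  the critical point therefore correspond to one solution of the scaling problem.
  At the critical point, \eqref{eq:scaling} reduces to Chandrasekhar's
  alternative form of the conservative $H$-equation \cite{Chandrasekhar1960}.
\end{remark}

From now on we use \eqref{eq:change} with $(z',z'')=(z_+,z_-)$. Steps 1 and 2 of
Algorithm~\ref{alg:S} then become Sinkhorn's updates
\begin{equation}
  \label{eq:Sinkhorn}
  \bm\xi\leftarrow\vv r/(T\bm\eta),\qquad
  \bm\eta\leftarrow\vv s/(T^{\top}\bm\xi).
\end{equation}
We denote by $\bm\xi^*,\bm\eta^*$ the solution of \eqref{eq:scaling} whose sums
are one, and by $\vv u^*,\vv v^*$ the corresponding solution of \eqref{eq:Lu}.

\subsection{Global convergence}

Let $\vv g:\RS^n\to\RS^n$ be one sweep in logarithmic coordinates, so that
$\log\vv v^{(k)}=\vv g(\log\vv v^{(k-1)})$. It fixes $\vv x^*=\log\vv v^*$. Since
$\vv g(\vv x+t\vv e)=\vv g(\vv x)+t\vv e$, it acts on $\RS^n/\RS\vv e$.
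Differentiation of \eqref{eq:Sinkhorn} gives
\begin{equation}
  \label{eq:SR}
  \vv g'(\vv x)=SR,\qquad
  R_{ij}=\frac{\eta_j}{(\delta_i+\hd_j)(T\bm\eta)_i},\qquad
  S_{ji}=\frac{\xi_i}{(\delta_i+\hd_j)(T^{\top}\bm\xi)_j},
\end{equation}
where $\bm\eta$ corresponds to $\vv v=\exp\vv x$ and $\bm\xi=\vv r/(T\bm\eta)$.
The rows of $R$ and $S$ are probability vectors.

\begin{lemma}
  \label{lem:half}
  For every positive vector $\vv w$, the vectors $\vv r/(T\vv w)$ and
  $\vv s/(T^{\top}\vv w)$ are admissible. Consequently, $\bm\xi^*$, $\bm\eta^*$
  and, for every $\vv x$, all rows of $S$ are admissible.
\end{lemma}

\begin{proof}
  We have
  \[
    \frac{r_i}{c_i(T\vv w)_i}=\frac1{2\delta_*}\cdot\frac{\delta_i}{\delta_i-z_+}
      \cdot\Big(\sum_jw_j\,\frac{\delta_i-z_-}{\delta_i+\hd_j}\Big)^{-1}.
  \]
  Since $z_+\ge0$ and $-z_-<\hd_j$, the last two factors are nonincreasing in
  $\delta_i$, hence nondecreasing in $\omega_i$. The second vector is treated in
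  the same way, using $z_-\le0$ and $z_+<\delta_i$. Finally,
  $1/(\delta_i+\hd_j)$ increases with $\omega_i$.
\end{proof}

\begin{theorem}
  \label{th:global}
  For all $a\in[0,1)$, $c\in(0,1]$ and $\vv x,\vv y\in\RS^n$,
  \[
    \osc{\vv g(\vv x)-\vv g(\vv y)}\le\tfrac19\osc{\vv x-\vv y}.
  \]
\end{theorem}

\begin{proof}
  It suffices to show that $\osc{SR\vv h}\le1/9$ at every point $\vv x$ whenever
  $\osc{\vv h}\le1$. Put
  \[
    \vv w=R\vv h,\qquad
    d_{il}=\frac{\sqrt{\omega_i}-\sqrt{\omega_l}}{\sqrt{\omega_i}+\sqrt{\omega_l}}.
  \]

  We first compare two rows of $R$, by the classical estimate behind Birkhoff's
  contraction theorem \cite{Birkhoff1957}. Let $\kappa=\omega_i/\omega_l>1$. As a
  function of $j$, the ratio $R_{ij}/R_{lj}$ is proportional to
  $(\delta_l+\hd_j)/(\delta_i+\hd_j)\in[1,\kappa]$. A set of indices with mass $m$
  in row $l$ thus has mass at most $\kappa m/(\kappa m+1-m)$ in row $i$. The
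  maximum over $m\in[0,1]$ of the difference between this bound and $m$ is
  $(\sqrt\kappa-1)/(\sqrt\kappa+1)=d_{il}$. So the total variation distance
  between the two rows is at most $d_{il}$, and
  \begin{equation}
    \label{eq:w}
    |w_i-w_l|\le|d_{il}|\qquad\text{for all }i,l.
  \end{equation}

  Next let $\bm\nu$ and $\bm\mu$ be rows $j$ and $j'$ of $S$, where
  $\hd_j<\hd_{j'}$. The ratio $t_i=\nu_i/\mu_i$ is proportional to
  $(\delta_i+\hd_{j'})/(\delta_i+\hd_j)$. Hence both $t_i$ and $\omega_i/t_i$
  increase with $\omega_i$. So does $\varphi_i:=\sum_l\mu_ld_{il}$. Using
  $\E_\mu\vv t=1$, then \eqref{eq:w}, and then $d_{li}=-d_{il}$, we get
  \[
    |\E_\nu\vv w-\E_\mu\vv w|
    =\frac12\Big|\sum_{i,l}\mu_i\mu_l(t_i-t_l)(w_i-w_l)\Big|
    \le\frac12\sum_{i,l}\mu_i\mu_l(t_i-t_l)d_{il}=\E_\nu\bm\varphi .
  \]
  Chebyshev's sum inequality with weights $\bm\nu$, applied to the increasing
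  functions $\omega/t$ and $\varphi$, gives
  $(\E_\mu\,\omega)(\E_\nu\bm\varphi)\le\E_\mu(\omega\bm\varphi)$. Furthermore,
  \[
    \E_\mu(\omega\bm\varphi)=\frac12\sum_{i,l}\mu_i\mu_l(\omega_i-\omega_l)d_{il}
    =\frac12\sum_{i,l}\mu_i\mu_l(\sqrt{\omega_i}-\sqrt{\omega_l})^2
    =\E_\mu\,\omega-(\E_\mu\sqrt\omega)^2 .
  \]
  The vector $\bm\mu$ is admissible by Lemma~\ref{lem:half}, so
  Lemma~\ref{lem:adm}(iii) yields
  \[
    |(S\vv w)_j-(S\vv w)_{j'}|\le1-\frac{(\E_\mu\sqrt\omega)^2}{\E_\mu\,\omega}
    \le\frac19 . \qedhere
  \]
\end{proof}

\subsection{The asymptotic convergence factor}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of
\[
  K=\diag(\vv r)^{-1/2}\,\Pi\,\diag(\vv s)^{-1/2}.
\]
This matrix is positive, with $K\sqrt{\vv s}=\sqrt{\vv r}$ and
$K^{\top}\sqrt{\vv r}=\sqrt{\vv s}$. Hence $1=\sigma_1>\sigma_2$ by the
Perron--Frobenius theorem. By \eqref{eq:SR},
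\begin{equation}
  \label{eq:similar}
  \vv g'(\vv x^*)=\diag(\vv s)^{-1/2}K^{\top}K\diag(\vv s)^{1/2}.
\end{equation}
The spectral radius of $\vv g'(\vv x^*)$ on $\RS^n/\RS\vv e$ is therefore
$\sigma_2^2$, as is familiar for Sinkhorn's iteration \cite{Knight2008}. Although
$\Pi$ is unknown, we can bound $\sigma_2$ by moments of $\vv r$ and $\vv s$. These
must be taken about one common point, and the right choice is the centroid of $0$,
$z_+$ and $z_-$.

\begin{lemma}
  \label{lem:centroid}
  Let $z_0=(z_++z_-)/3\in J$. Then
  \[
    \Big(\sum_ir_i(\delta_i-z_0)\Big)\Big(\sum_i\frac{r_i}{\delta_i-z_0}\Big)
      \le\frac43Z^2,\qquad
    \Big(\sum_js_j(\hd_j+z_0)\Big)\Big(\sum_j\frac{s_j}{\hd_j+z_0}\Big)
      \le\frac43Z^2 .
  \]
\end{lemma}

\begin{proof}
  Put $\zeta=-z_0/\delta_*$ and $\lambda=-z_+z_-/\delta_*^2\ge0$. Then
  \[
    \delta_i-z_0=\delta_i(1+\zeta\omega_i),\qquad
    0<(\delta_i-z_+)(\delta_i-z_-)=\delta_i^2(1+3\zeta\omega_i-\lambda\omega_i^2).
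  \]
  In particular $1+3\zeta\omega_1>0$, and $\omega_1>1/2$ gives $\zeta>-2/3$. Let
  $\bm\mu$ be the probability vector with
  \[
    \mu_i\propto r_i(\delta_i-z_0)\propto
      \frac{c_i(1+\zeta\omega_i)}{1+3\zeta\omega_i-\lambda\omega_i^2},
    \qquad\text{and let}\qquad t(\omega)=\frac{(1+\zeta)\omega}{1+\zeta\omega}.
  \]
  Since $t(\omega_i)$ is a positive multiple of $1/(\delta_i-z_0)$, the first
  assertion is equivalent to $\E_\mu t^2\le\frac43(\E_\mu t)^2$. Now
  \[
    (1-t)(3t-1)=\frac{(1-\omega)\big((3+2\zeta)\omega-1\big)}{(1+\zeta\omega)^2},
  \]
  so $\E_\mu[(1-t)(3t-1)]$ is a positive multiple of
  \[
    \sum_ic_i\Big(1-\frac{\lambda\omega_i^2}{1+3\zeta\omega_i}\Big)^{-1}
      f_\zeta(\omega_i).
  \]
  The weights in this sum are admissible, because $\omega^2/(1+3\zeta\omega)$
  increases on $[0,\omega_1]$. The value $f_\zeta(\omega_i)$ has the sign of
  $\omega_i-1/(3+2\zeta)$. By Lemmas~\ref{lem:rational} and \ref{lem:adm}(i), the
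  sum is nonnegative. Hence
  \[
    3\,\E_\mu t^2\le4\,\E_\mu t-1\le4(\E_\mu t)^2 .
  \]
  The second assertion follows by the same argument with $\zeta=z_0/\hd_*$ and
  $\lambda=-z_+z_-/\hd_*^2$.
\end{proof}

\begin{theorem}
  \label{th:factor}
  For all $a\in[0,1)$ and $c\in(0,1]$ we have $\sigma_2\le(2-\sqrt3)^2$, that is,
  $\sigma_2^2\le q$.
\end{theorem}

\begin{proof}
  Write $\sigma=\sigma_2$ and $\Sigma=\diag(1,\sigma)$. Choose
  $U,V\in\RS^{n\times2}$ with orthonormal columns such that $KV=U\Sigma$ and
  $K^{\top}U=V\Sigma$, with first columns $\sqrt{\vv r/Z}$ and $\sqrt{\vv s/Z}$.
  The $2\times2$ matrices
  \[
    G=U^{\top}(\Delta-z_0I)U,\qquad H=V^{\top}(\hat\Delta+z_0I)V
  \]
  are symmetric positive definite. Since $K$ is a diagonal scaling of $T$, the
  matrix $(\Delta-z_0I)K+K(\hat\Delta+z_0I)$ has rank one. Multiplying it by
  $U^{\top}$ on the left and by $V$ on the right shows that
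  $\det(G\Sigma+\Sigma H)=0$. Thus
  \begin{align}
    \sigma(G_{11}+H_{11})(G_{22}+H_{22})
    &=(\sigma G_{12}+H_{12})(G_{12}+\sigma H_{12})\notag\\
    &\le\tfrac14(1+\sigma)^2(G_{12}+H_{12})^2, \label{eq:det}
  \end{align}
  where we used $xy\le(x+y)^2/4$.

  Let $\vv y_1,\vv y_2$ be the columns of $U$, and put
  $\vv y=\vv y_1-(G_{12}/G_{22})\vv y_2$. By the Cauchy--Schwarz inequality and
  Lemma~\ref{lem:centroid},
  \[
    1=(\vv y_1^{\top}\vv y)^2
    \le\big(\vv y_1^{\top}(\Delta-z_0I)^{-1}\vv y_1\big)
       \big(\vv y^{\top}(\Delta-z_0I)\vv y\big)
    \le\frac4{3G_{11}}\Big(G_{11}-\frac{G_{12}^2}{G_{22}}\Big).
  \]
  Hence $G_{12}^2\le G_{11}G_{22}/4$, and likewise $H_{12}^2\le H_{11}H_{22}/4$.
  Another use of the Cauchy--Schwarz inequality gives
  \[
    (G_{12}+H_{12})^2\le\tfrac14(G_{11}+H_{11})(G_{22}+H_{22}).
  \]
  With \eqref{eq:det}, this yields $16\sigma\le(1+\sigma)^2$. Since $\sigma<1$,
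  we conclude that $\sigma\le7-4\sqrt3=(2-\sqrt3)^2$.
\end{proof}

In the symmetric case there is an exact identity for the whole spectrum. Its proof
uses the fact that $\Delta$ is again a Cauchy matrix in the eigenbasis of $K$.
This duality is studied by Pushnitski and Treil \cite{PushnitskiT2025}.

\begin{proposition}
  \label{prop:sumrule}
  If $a=0$, then
  \[
    \prod_{k=2}^n\Big(\frac{1+\sigma_k}{1-\sigma_k}\Big)^2
      =\frac1{Z^2}\Big(\sum_ir_i\delta_i\Big)\Big(\sum_i\frac{r_i}{\delta_i}\Big).
  \]
  At the critical point, this product equals $4/3$ for every $n$.
\end{proposition}

\begin{proof}
  For $a=0$ we have $z_-=-z_+$ and $\vv r=\vv s$, so $\bm\xi^*=\bm\eta^*$ by
  uniqueness. The matrix $T$ is the Gram matrix of the functions
  $\exp(-\delta_it)$ in $L^2(0,\infty)$. Hence $K$ is symmetric positive definite,
  and $\Delta K+K\Delta=\vv b\vv b^{\top}$ with $\vv b=\bm\xi^*/\sqrt{\vv r}$.
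  Write $K=U\diag(\sigma_k)U^{\top}$, where $U$ is orthogonal with first column
  $\sqrt{\vv r/Z}$. Put $G=U^{\top}\Delta U$ and $\bm\beta=U^{\top}\vv b$. Then
  $G_{kl}=\beta_k\beta_l/(\sigma_k+\sigma_l)$, and Cauchy's determinant formula
  gives
  \[
    0<\det G=\prod_k\frac{\beta_k^2}{2\sigma_k}
      \prod_{k<l}\Big(\frac{\sigma_k-\sigma_l}{\sigma_k+\sigma_l}\Big)^2 .
  \]
  The same formula holds for $G$ with its first row and column deleted. By
  Cramer's rule, $G_{11}(G^{-1})_{11}$ equals the left side of the asserted
  identity. By the definition of $G$, it also equals the right side. At the
  critical point $r_i=c_i\omega_i/2$ and $\delta_i=1/\omega_i$, so the right side
  is $\E_c\,\omega^2/(\E_c\,\omega)^2=4/3$.
\end{proof}

\subsection{A uniform error bound}

Theorem~\ref{th:factor} alone does not say when the asymptotic rate sets in. The
next theorem shows that the delay is at most four sweeps, whatever the parameters
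and the dimension.

\begin{theorem}
  \label{th:main}
  Let $a\in[0,1)$ and $c\in(0,1]$. The iterates of Algorithm~\ref{alg:S} satisfy
  \[
    \max_{i,j}\bigg|\log\frac{X^{(k)}_{ij}}{X^*_{ij}}\bigg|
    \le\osc{\log\vv v^{(k-1)}-\log\vv v^*}
    \le\min\big\{9^{1-k}\log4,\ q^{\,k-4}\big\},\qquad k\ge1 .
  \]
  For $n=2$ and $(a,c)=(0,1)$, the left side is bounded below by a positive
  multiple of $q^k$.
\end{theorem}

\begin{proof}
  In this proof $R$ and $S$ are evaluated at $\vv x^*$. We write
  \[
    \sd{\vv h}=\min_{t\in\RS}\Big(\sum_j\frac{s_j}{Z}(h_j-t)^2\Big)^{1/2}
      \le\tfrac12\osc{\vv h}
  \]
  for the standard deviation of $\vv h$ under $\vv s/Z$. By \eqref{eq:similar} and
  Theorem~\ref{th:factor},
  \begin{equation}
    \label{eq:L2}
    \sd{SR\vv h}\le q\sd{\vv h}.
  \end{equation}

  We begin with bounds on the solution. The probability vectors $\bm\xi^*$ and
  $\bm\eta^*$ are admissible, and
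  $1/(\delta_i+\hd_j)\ge\omega_i/(\delta_*+\hd_j)$. This inequality, its
  counterpart with the two indices exchanged, and Lemmas~\ref{lem:adm}(ii) and
  \ref{lem:balance} give
  \begin{equation}
    \label{eq:lower}
    (T^{\top}\bm\xi^*)_j\ge\frac1{2(\delta_*+\hd_j)},\qquad
    (T\bm\eta^*)_i\ge\frac1{2(\delta_i+\hd_*)}\ge\frac{\omega_iZ}2 .
  \end{equation}
  From \eqref{eq:Lu} we have $\vv v^*\ge\vv e$. Since $\delta_*\le\hd_j$ and
  $z_+\ge0$, it follows that
  \begin{equation}
    \label{eq:v4}
    1\le v^*_j=\frac1{(\hd_j+z_+)(T^{\top}\bm\xi^*)_j}\le4 .
  \end{equation}
  The bounds \eqref{eq:lower} also give
  \[
    \frac{R_{ij}}{s_j}
    =\frac1{(\delta_i+\hd_j)(T\bm\eta^*)_i(T^{\top}\bm\xi^*)_j}
    \le\frac4{\omega_iZ}.
  \]
  If $\vv s^{\top}\vv h=0$, then
  $(R\vv h)_i^2\le\sum_jR_{ij}h_j^2\le4\sd{\vv h}^2/\omega_i$. The rows of $S$ are
  admissible, so Lemma~\ref{lem:adm}(ii) gives $|(SR\vv h)_j|\le4\sd{\vv h}$.
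  Since $SR\vv e=\vv e$, we obtain
  \begin{equation}
    \label{eq:smooth}
    \osc{SR\vv h}\le8\sd{\vv h}\qquad\text{for all }\vv h\in\RS^n .
  \end{equation}

  Now put $\vv h_k=\log(\vv v^{(k)}/\vv v^*)$,
  $\vv w_k=\log(\vv u^{(k)}/\vv u^*)$, $\varepsilon_k=\osc{\vv h_k}$ and
  $\rho_k=\sd{\vv h_k}$. The two steps of the algorithm read
  \begin{equation}
    \label{eq:errors}
    \vv w_{k+1}=-\log(R\exp\vv h_k),\qquad \vv h_{k+1}=-\log(S\exp\vv w_{k+1}).
  \end{equation}
  Thus the entries of $-\vv w_{k+1}$ and of $\vv h_{k+1}$ all lie between the
  smallest and the largest entry of $\vv h_k$. As
  $\log(X^{(k+1)}_{ij}/X^*_{ij})=(\vv w_{k+1})_i+(\vv h_{k+1})_j$, the first
  inequality of the theorem follows. By \eqref{eq:v4} and Theorem~\ref{th:global},
  \begin{equation}
    \label{eq:nine}
    \varepsilon_k\le9^{-k}\log4<1.4\cdot9^{-k}.
  \end{equation}

  It remains to prove $\varepsilon_k\le q^{k-3}$. For $k\le5$ this follows from
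  \eqref{eq:nine}, because $9q<1$ and $1.4\cdot9^{-5}<194^{-2}<q^2$. For larger
  $k$ we linearize. For any probability vector $\bm\mu$, Jensen's inequality and
  Hoeffding's lemma \cite{Hoeffding1963} give
  \[
    0\le\log\E_\mu\exp\vv h-\E_\mu\vv h\le\osc{\vv h}^2/8 .
  \]
  Applying this to both equations in \eqref{eq:errors}, and using
  $\osc{\vv w_{k+1}}\le\varepsilon_k$, we get
  $\osc{\vv h_{k+1}-SR\vv h_k}\le\varepsilon_k^2/4$. By \eqref{eq:L2} and
  \eqref{eq:smooth},
  \begin{equation}
    \label{eq:rec}
    \rho_{k+1}\le q\rho_k+\varepsilon_k^2/8,\qquad
    \varepsilon_{k+1}\le8\rho_k+\varepsilon_k^2/4 .
  \end{equation}
  We have $\varepsilon_k^2\le2\cdot81^{-k}$ and $35/193+1/4<35/81$, so
  $\rho_k\le35\cdot81^{-k}$ by induction. In particular,
  \[
    \rho_5\le35\cdot81^{-5}<0.08\,q^3,\qquad
    \varepsilon_5\le280.5\cdot81^{-4}<q^2/4 .
  \]
  Let $k\ge5$, and suppose that $\varepsilon_l\le q^{l-3}$ for all $l\le k$. The
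  first inequality in \eqref{eq:rec} gives
  \[
    \frac{\rho_k}{q^{k-2}}
    \le\frac{\rho_5}{q^3}+\frac18\sum_{l=5}^{k-1}\frac{\varepsilon_l^2}{q^{l-1}}
    \le0.08+\frac1{128}+\frac q{8(1-q)}<0.09 .
  \]
  The second then gives $\varepsilon_{k+1}\le(0.72+q^{k-4}/4)\,q^{k-2}<q^{k-2}$,
  which completes the induction.

  Finally, let $n=2$ and $(a,c)=(0,1)$, so that $\omega_{1,2}=(3\pm\sqrt3)/6$.
  Each of Steps 1 and 2 transforms the ratio of the two components by the M\"obius
  map $x\mapsto(\omega_1x+1/2)/(x/2+\omega_2)$. Its fixed points are $\sqrt3$ and
  $-1/\sqrt3$, and its multiplier at $\sqrt3$ is $-(2-\sqrt3)^2$. Hence
  $x_k=v^{(k)}_1/v^{(k)}_2$ satisfies
  \[
    \frac{x_k-\sqrt3}{x_k+1/\sqrt3}=q^k\,\frac{1-\sqrt3}{1+1/\sqrt3}.
  \]
  Comparing the entries $(1,1)$ and $(1,2)$ shows that the error in the theorem is
  at least $\frac12|\log(x_k/\sqrt3)|$. This proves the last assertion.
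\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Anderson acceleration}

Put $\vv f(\vv x)=\vv g(\vv x)-\vv x$. Anderson acceleration of depth $m$, written
AA($m$), sets $\vv x_1=\vv g(\vv x_0)$ and
\[
  \vv x_{k+1}=\sum_{j=0}^{m_k}\alpha_j^{(k)}\vv g(\vv x_{k-m_k+j}),\qquad
  m_k=\min\{m,k\},
\]
where the coefficients have sum one and minimize a norm of
$\sum_j\alpha_j^{(k)}\vv f(\vv x_{k-m_k+j})$. Part (i) below shows that the
contractivity and smoothness hypotheses of \cite[Theorem 3.1]{LingXL2025} hold for
$\vv g$ with absolute constants. Parts (ii) and (iii) give global convergence.

\begin{corollary}
  \label{cor:AA}
  Let $a\in[0,1)$ and $c\in(0,1]$, and equip $\RS^n/\RS\vv e$ with the norm
  $\osc{\cdot}$.
  \begin{enumerate}[label=\textup{(\roman*)}]
    \item On the whole space, $\vv g$ is contractive with factor $1/9$, the
    Jacobian $\vv f'$ is Lipschitz continuous with constant $1$, and the
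    condition number of $\vv f'$ is at most $5/4$.
    \item If AA$(1)$ minimizes in the norm $\osc{\cdot}$, then for every
    $\vv x_0$ we have $\vv x_k\to\vv x^*$ and
    \[
      \osc{\vv f(\vv x_{k+1})}\le\tfrac7{18}\osc{\vv f(\vv x_k)},\qquad k\ge0 .
    \]
    \item For any depth and any minimization norm, if
    $\sum_j|\alpha_j^{(k)}|\le M_\alpha<9$ for all $k$, then for every $\vv x_0$,
    \[
      \osc{\vv x_k-\vv x^*}\le(M_\alpha/9)^{\lceil k/(m+1)\rceil}
        \osc{\vv x_0-\vv x^*}.
    \]
  \end{enumerate}
\end{corollary}

\begin{proof}
  (i) The first and third claims follow from Theorem~\ref{th:global}. In
  logarithmic coordinates, each of Steps 1 and 2 has first derivative of norm at
  most $1$. Each component of its second derivative in directions
  $\vv h,\vv h'$ is minus a covariance of $\vv h$ and $\vv h'$, so it has modulus
  at most $\osc{\vv h}\osc{\vv h'}/4$. That second derivative thus has norm at
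  most $1/2$, and the chain rule gives $\|\vv g''\|\le1$.

  (ii) We argue as in the depth-one analyses of \cite{TothK2015,BianCK2021}. The
  case $k=0$ is Theorem~\ref{th:global}. For $k\ge1$, write
  $\vv f_k=\vv f(\vv x_k)$ and $\vv x_{k+1}=\vv g(\vv x_k)-\vv d$, where
  $\vv d=\gamma\big(\vv g(\vv x_k)-\vv g(\vv x_{k-1})\big)$. The minimization
  gives $\osc{\vv f_k-\gamma(\vv f_k-\vv f_{k-1})}\le\osc{\vv f_k}$. Hence
  \[
    \tfrac89|\gamma|\osc{\vv x_k-\vv x_{k-1}}
    \le|\gamma|\osc{\vv f_k-\vv f_{k-1}}\le2\osc{\vv f_k},
  \]
  and so $\osc{\vv d}\le\osc{\vv f_k}/4$. Since
  $\vv x_{k+1}-\vv x_k=\vv f_k-\vv d$ and
  $\vv f_{k+1}=\vv g(\vv x_{k+1})-\vv g(\vv x_k)+\vv d$, we obtain
  \[
    \osc{\vv f_{k+1}}\le\big(\tfrac19\cdot\tfrac54+\tfrac14\big)\osc{\vv f_k}
      =\tfrac7{18}\osc{\vv f_k}.
  \]
  Convergence follows from $\osc{\vv x_k-\vv x^*}\le\frac98\osc{\vv f_k}$.

  (iii) Use induction on the inequality
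  $\osc{\vv x_{k+1}-\vv x^*}
  \le(M_\alpha/9)\max_{k-m_k\le l\le k}\osc{\vv x_l-\vv x^*}$.
\end{proof}

\begin{remark}
  The limit in Corollary~\ref{cor:AA} always yields the minimal solution, through
  one further sweep of Algorithm~\ref{alg:S}. By contrast, a small residual in
  \eqref{eq:Lu} does not distinguish $X^*$ from the solution $X^+$, which is close
  to it near the critical point. The corollary does not claim a gain over
  Theorem~\ref{th:main}. Quartz, Liu and De Sterck \cite{QuartzLD2026} found the
  sharp contraction threshold for global convergence of AA(1) in Hilbert spaces, a
  setting that does not include the norm $\osc{\cdot}$. They also showed that no
  positive contraction factor alone guarantees global convergence when $m\ge2$.
\end{remark}

\subsection{Implementation and iteration counts}

The roots $z_\pm$ can be found by bisection or a safeguarded Newton method on
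$(-\hd_1,0]$ and $[0,\delta_1)$, at a cost of $\mathcal O(n)$ per step. Near the
critical point it is preferable to use the identity
\[
  \chi(z)=(1-c)-ac^2z-z^2\sum_ip_i
    \Big(\frac1{\delta_i^2(\delta_i-z)}+\frac1{\hd_i^2(\hd_i+z)}\Big),
\]
in which the two small coefficients are explicit and the sum has positive terms.

Once the numbers $\delta_i-z_\pm$ and $\hd_j+z_\pm$ are stored, the sweeps involve
no subtraction. Suppose that each stored number is wrong by a factor between
$\exp(-\tau)$ and $\exp\tau$. Then every component of $\vv g$ changes by at most
$4\tau$, and Theorem~\ref{th:global} gives
\[
  \osc{\log\vv v^{(k)}-\log\vv v^*}\le9^{-k}\log4+9\tau
\]
for the perturbed iterates. So these errors are not amplified as the problem
becomes critical.

The experiments in \cite{LingXL2025} stop when the relative changes of $\vv u$ and
$\vv v$ in the maximum norm are at most $n\cdot2^{-52}$. By \eqref{eq:errors} and
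Theorem~\ref{th:main}, the changes in the eleventh sweep of Algorithm~\ref{alg:S}
are at most $\exp(q^6)-1<2\times10^{-14}$. This meets the criterion for every
dimension tested there. Table~\ref{tab:counts} sets the bound beside the reported
counts. Its last column is a proved upper bound in exact arithmetic; we report no
floating-point experiments.

\begin{table}[ht]
\centering
\caption{Iteration counts for $n=1024$. The four middle columns are taken from
\cite[Table 4.1]{LingXL2025}; ``best AA'' is the minimum over $m=1,3,5,8$.}
\label{tab:counts}
\begin{tabular}{cccccc}
\toprule
$(a,c)$ & FP & NBGS & AA(1) & best AA & Algorithm~\ref{alg:S}\\
\midrule
$(0.9,0.1)$           & 9      & 5     & 7   & 6  & $\le11$\\
$(0.1,0.9)$           & 71     & 21    & 37  & 19 & $\le11$\\
$(10^{-2},1-10^{-2})$ & 242    & 61    & 70  & 23 & $\le11$\\
$(10^{-4},1-10^{-4})$ & 2100   & 494   & 119 & 34 & $\le11$\\
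$(10^{-6},1-10^{-6})$ & 16528  & 3915  & 114 & 41 & $\le11$\\
$(10^{-8},1-10^{-8})$ & 119319 & 29168 & 108 & 41 & $\le11$\\
$(10^{-9},1-10^{-9})$ & 304534 & 76421 & 106 & 49 & $\le11$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

The slowdown of vector iterations for the transport Riccati equation comes from
the formulation \eqref{eq:Lu}. The collision of the two positive solutions can be
confined to two roots of a scalar equation, and what remains is a matrix scaling
problem. Sinkhorn's iteration for this problem is a global contraction with factor
$1/9$, and its worst-case convergence factor over all parameters and all composite
Gauss--Legendre rules considered here is exactly $(2-\sqrt3)^4$. Since
$q^7<2^{-53}$, twenty-two products with a Cauchy matrix or its transpose give the
minimal solution to entrywise double precision in exact arithmetic. The same
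formulation satisfies the contractivity and smoothness hypotheses used in the
theory of Anderson acceleration, up to and including the critical point. The
reduction relies on the rank-one structure of the coefficients, and we do not know
whether it has an analogue for anisotropic scattering, where the rank is higher.

\end{document}
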